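# Stationary Points of Indefinite Quadratics on Compact Convex Sets from $O(1/\epsilon)$ Convex Subproblems, with an Application to QSDO

Claude

*Autonomous unpublished manuscript*

**Abstract** Large-update interior point methods for convex quadratic semidefinite optimization (CQSDO) assume that the operator in the quadratic term is self-adjoint and monotone. We ask how many convex problems have to be solved when only self-adjointness is kept. For a quadratic function on any compact convex set, we find a point with Frank–Wolfe gap at most $\epsilon$ from at most $1+256\Delta/\epsilon$ subproblems, where $\Delta$ is the initial error in the objective. This count is independent of the dimension. Each subproblem is a strongly monotone affine variational inequality on a logarithmic number of copies of the set. Conversely, in high dimension, a deterministic method that accesses the set only through monotone affine variational inequalities needs $\Omega(\Delta/\epsilon)$ copies in total. In this model our method is optimal up to one logarithmic factor. For a bounded semidefinite feasible set of order $n$ with a known approximate analytic center, the subproblems are CQSDO problems, and $O(\sqrt n\,(1+\Delta/\epsilon))$ Newton steps suffice up to logarithmic factors.

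**Keywords** Quadratic semidefinite optimization, Indefinite quadratic programming, Monotone variational inequalities, Interior point methods, Complexity of algorithms

**AMS 2010 subject classifications** 90C20, 90C22, 90C26, 90C51, 90C60.

## 1. Introduction

Write $\mathbf S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\mathrm{Tr}(AB)$. A quadratic semidefinite optimization (QSDO) problem has the form

$$(\mathcal P)\qquad \min_X\Big\{f(X)=C\bullet X+\tfrac12X\bullet \mathcal Q(X)\ :\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\Big\},$$

where the $A_i$ are linearly independent and $\mathcal Q$ is a self-adjoint linear operator on $\mathbf S^n$. We call $(X,y,Z)$ an *$\epsilon$-solution* if

$$A_i\bullet X=b_i\ (1\le i\le m),\qquad \sum_{i=1}^my_iA_i-\mathcal Q(X)+Z=C,\qquad X,Z\succ0,\qquad X\bullet Z\le\epsilon. \tag{1}$$

If $\mathcal Q$ is also monotone, that is, $X\bullet\mathcal Q(X)\ge0$ for all $X$, then $(\mathcal P)$ is a CQSDO problem and (1) certifies near-optimality. Kernel-function methods [2] were carried over to this case by Wang and Bai [17] and by Zhang [20]. Guerra and Achache [11] added a parameter to Zhang's kernel and obtained $O(\sqrt n\log n\log\frac n\epsilon)$ iterations for large updates.

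In [11] the problem is first posed for a self-adjoint operator, and monotonicity is imposed afterwards. The step analysis rests on the second property: it makes the inner product of the primal and dual directions nonnegative. This raises the question of what the first property is worth by itself. Without monotonicity, (1) describes an approximate KKT point. How many calls to a convex solver, such as the algorithm of [11], are needed to reach one?

The question makes sense for a quadratic function $f$ on any compact convex set $K$. Put

$$G(x)=\max_{v\in K}\langle\nabla f(x),x-v\rangle,\qquad f^*=\min_Kf,\qquad \Delta=f(x^0)-f^*, \tag{2}$$

where $x^0\in K$ is the starting point. The function $G$ is the Frank–Wolfe gap. For $(\mathcal P)$ with a bounded, strictly feasible constraint set, duality shows that $G(X)$ is the least value of $X\bullet Z$ over the pairs $(y,Z)$ with $Z\succeq0$ that satisfy the dual equation in (1).

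The published bounds that we know are of two kinds. The Frank–Wolfe method has a dimension-free bound of order $\epsilon^{-2}$ [13]. This becomes $\epsilon^{-1}$ if $f$ is concave, or if $G$ is replaced by a weaker measure in which a convex part of $f$ is not linearized [19]. Barrier methods do better in $\epsilon$ but depend on the dimension. Over polytopes, Ye [18] obtained an essentially linear dependence on $1/\epsilon$. The method of Haeser, Liu and Ye [12] takes $O(\Delta/\epsilon')$ steps to bring each of the $n$ complementarity products below $\epsilon'$, so a total gap $\epsilon$ is guaranteed after $O(n\Delta/\epsilon)$ steps. For general cones and smooth objectives, Dvurechensky and Staudigl [7] proved bounds of order $\epsilon^{-2}$ and $\epsilon^{-3/2}$ that also depend on the barrier parameter. A running time polynomial in $\log(1/\epsilon)$ is not to be expected, since the problem is CLS-complete already over a box [9].

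| Feasible set | Subproblem | Number of subproblems | Reference |
|---|---|---|---|
| compact convex | linear | $O(\Delta M\rho^2/\epsilon^2)$ | [13] |
| polytope, $n$ inequalities | trust region | $O(n\Delta/\epsilon)$ | [12] |
| compact convex | monotone, $N=2^k$ copies | $O\big(\frac\Delta\epsilon(M\rho^2/\epsilon)^{1/N}\big)$ | Theorem 4.2 |
| compact convex | monotone, $O(\log\frac{M\rho^2}\epsilon)$ copies | $O(\Delta/\epsilon)$ | Theorem 4.2 |

Table 1. Leading terms of the bounds for reaching $G(x)\le\epsilon$, for small $\epsilon$. Here $M$ bounds the Hessian and $\rho$ bounds the diameter.

In this paper we show that the rate $1/\epsilon$ can be had with no dependence on the dimension, on every compact convex set (Theorem 4.2). We also show that this rate is optimal up to a logarithm, in high dimension, among deterministic methods that access the set only through monotone affine subproblems (Theorem 6.2). For $(\mathcal P)$ with a bounded feasible set and a known approximate analytic center, the subproblems can be handed to the algorithm of [11]. The total is then $O(\sqrt n\,(1+\Delta/\epsilon))$ Newton steps, up to logarithmic factors (Theorem 5.2).

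The method rests on the fact that the tensor product of a skew-symmetric matrix with a self-adjoint operator is skew-adjoint. It is therefore monotone, whatever the signs of the eigenvalues of the operator. We choose the matrix so that one monotone subproblem yields either a large decrease of $f$ or a point with a small gap.

The choice is suggested by the scaled Newton iteration for the polar decomposition [4] and by rational approximation of the absolute value [16]. Averaging a convex function with its conjugate goes back to Asplund [1]; see also [3, 14]. We use Fukushima's regularized gap function [10]. The lower bound uses a resisting oracle [15] and a hidden chain of coordinates, as in [5].

Section 2 describes the algorithm, and Section 3 introduces the functions used to analyze it. Section 4 bounds the number of subproblems. Section 5 treats QSDO, Section 6 proves the lower bound, and Section 7 concludes.

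Norms of matrices are Frobenius norms, and norms of linear operators are the induced ones. Bold letters denote tuples, such as $\mathbf w=(w_1,\dots,w_N)$, and $\delta_{il}$ is the Kronecker symbol.

## 2. The generic algorithm

Let $\mathbf E$ be a Euclidean space, and let $K\subset\mathbf E$ be nonempty, compact and convex, with diameter at most $\rho>0$. Let $f$ be a quadratic function with self-adjoint Hessian $Q$. Fix $M>0$ such that $\langle Qv,v\rangle\le M\|v\|^2$ for all $v$. No lower bound on $Q$ is needed.

### Definition 2.1

Let $F=(F_1,\dots,F_N)$ be an affine map of $\mathbf E^N$ into itself. A point $\mathbf w\in K^N$ is a *$\zeta$-solution* of the variational inequality $\mathrm{VI}(F,K^N)$ if

$$\sum_{i=1}^N\langle F_i(\mathbf w),w_i-v_i\rangle\le\zeta\qquad\text{for all }\mathbf v\in K^N. \tag{3}$$

A $0$-solution is called a solution, and $N$ is the *size* of the problem. The problem is (strongly) monotone if the linear part of $F$ has a positive semidefinite (definite) quadratic form.

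We use three standard facts [8]. A monotone problem has a nonempty compact convex solution set. A strongly monotone problem has exactly one solution. For monotone $F$, the solution for the map $F(\mathbf w)+\lambda\mathbf w$ tends to the least-norm solution for $F$ as $\lambda\downarrow0$.

Given $\epsilon>0$ and an integer $k\ge0$, set

$$N=2^k,\qquad a=\min\Big\{\frac14,\Big(\frac{\epsilon}{16M\rho^2}\Big)^{1/N}\Big\},\qquad \sigma=\frac\epsilon{16},\qquad \eta=2a^NM. \tag{4}$$

The numbers $a_j=a^{2^{k-j}}$, $0\le j\le k$, satisfy

$$a_0=a^N,\qquad a_k=a,\qquad a_{j+1}^2=a_j,\qquad \sum_{j=1}^ka_j\le\frac a{1-a}\le\frac13. \tag{5}$$

Define skew-symmetric matrices $T_j$ of order $2^j$ by

$$T_0=(0),\qquad T_{j+1}=\begin{bmatrix}T_j&a_{j+1}E\\-a_{j+1}E&T_j\end{bmatrix}, \tag{6}$$

where the only nonzero entry of $E$ is $E_{11}=1$. The nonzero entries in the first row of $T_k$ are the numbers $a_{j+1}$, in columns $2^j+1$, for $0\le j<k$. In every row the absolute values add up to at most $1/3$.

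At the current point $x\in K$, put $g=\nabla f(x)$, $K_x=K-x$ and

$$Dv=\eta v+\frac{\langle g,v\rangle}{2\sigma}\,g.$$

The subproblem at $x$ is $\mathrm{VI}(F,K_x^N)$ with

$$F_i(\mathbf w)=Dw_i+\sum_{l=1}^N(T_k)_{il}\,Qw_l+\delta_{i1}g. \tag{7}$$

Because $T_k$ is skew-symmetric and $Q$ is self-adjoint,

$$\sum_i\langle F_i(\mathbf w),w_i\rangle=\sum_i\langle Dw_i,w_i\rangle+\langle g,w_1\rangle. \tag{8}$$

Hence the subproblem is strongly monotone. After a translation it is a problem on $K^N$.

#### Generic algorithm for indefinite quadratic optimization

> **Input:** a point $x^0\in K$; an accuracy $\epsilon>0$; an integer $k\ge0$; the parameters (4).
>
> **begin**
>
> &emsp; $x:=x^0$;
>
> &emsp; **repeat**
>
> &emsp;&emsp; find a $(\sigma/2)$-solution $\mathbf w$ of the subproblem (7) at $x$;
>
> &emsp;&emsp; $\ell:=-\langle g,w_1\rangle$;
>
> &emsp;&emsp; **if** $\ell\ge\sigma$ **then** $x:=x+aw_1$;
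>
> &emsp; **until** $\ell<\sigma$;
>
> &emsp; $u:=\sum_{j=0}^{k-1}a_{j+1}w_{2^j+1}$; $\ \gamma:=1-\ell/(2\sigma)$;
>
> &emsp; **return** $\bar x:=x+u/\gamma$.
>
> **end**

## 3. A sequence of convex majorants

Fix $x\in K$ and recall that $0\in K_x$. Starting from $\varphi_0(v)=\langle Dv,v\rangle$, define

$$\varphi_j^*(h)=\max_{v\in K_x}\{2\langle h,v\rangle-\varphi_j(v)\},\qquad \varphi_{j+1}(v)=\varphi_j(v)+\varphi_j^*(a_{j+1}Qv). \tag{9}$$

These functions are finite and convex. They appear only in the analysis.

To see their role, replace $K_x$ by the real line and $Q$ by a number $\lambda$. Then $\varphi_j(v)=p_jv^2$ with $p_{j+1}=p_j+a_j\lambda^2/p_j$, which is a scaled Newton iteration for $|\lambda|$. So $\varphi_k$ plays the part of $|Q|$, adapted to the constraints. The first two lemmas show that it dominates $Q$, and that combinations of the points defining it have small curvature.

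*Lemma 3.1*

For $0\le j\le k$ we have $\varphi_j(0)=0$, $\varphi_j\ge\varphi_0\ge0$, $\varphi_j^*\ge0$, and

$$2a_j\langle Qv,v\rangle\le\varphi_j(v)\qquad\text{for all }v\in K_x. \tag{10}$$

*Proof*

Suppose that $\varphi_j\ge0$ and $\varphi_j(0)=0$. Then $\varphi_j^*\ge0$ and $\varphi_j^*(0)=0$, so $\varphi_{j+1}\ge\varphi_j$ and $\varphi_{j+1}(0)=0$. This gives the first three claims by induction.

For $j=0$, (10) follows from $\varphi_0(v)\ge\eta\|v\|^2=2a_0M\|v\|^2$. For the other indices, take $v$ itself in the maximum in (9). This gives $\varphi_j^*(a_{j+1}Qv)\ge2a_{j+1}\langle Qv,v\rangle-\varphi_j(v)$, which is (10) for $j+1$. ∎

*Lemma 3.2*

Let $v_0,\dots,v_{k-1}\in K_x$, $u=\sum_ja_{j+1}v_j$ and $\Sigma=\sum_j\varphi_j(v_j)$. Then

$$\langle Qu,u\rangle\le\tfrac56\Sigma,\qquad |\langle g,u\rangle|\le\tfrac13\sqrt{2\sigma\Sigma}.$$

*Proof*

Expand $\langle Qu,u\rangle$. By (5) and (10), the diagonal terms add up to $\sum_ja_j\langle Qv_j,v_j\rangle\le\Sigma/2$. For fixed $j$, (9) gives

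$$\sum_{i<j}2\langle a_{i+1}Qv_j,v_i\rangle\le\sum_{i<j}\big[\varphi_i(v_i)+\varphi_i^*(a_{i+1}Qv_j)\big]=\sum_{i<j}\varphi_i(v_i)+\varphi_j(v_j)-\varphi_0(v_j)\le\Sigma .$$

Multiplying by $a_{j+1}$ and summing over $j$ bounds the off-diagonal terms by $\Sigma/3$.

The second claim follows from (5) and $\langle g,v_j\rangle^2\le2\sigma\varphi_0(v_j)\le2\sigma\Sigma$. ∎

We now connect these functions with the subproblem. For $h\in\mathbf E$ and $\mathbf w\in K_x^{2^j}$ let

$$\Gamma_j(h;\mathbf w)=\sum_{i=1}^{2^j}\Big[\varphi_0(w_i)+\varphi_0^*\Big(\delta_{i1}h-\sum_l(T_j)_{il}Qw_l\Big)\Big].$$

If $\mathbf w=(\mathbf w',\mathbf w'')$ is split into halves of length $2^j$, then (6) gives

$$\Gamma_{j+1}(h;\mathbf w)=\Gamma_j(h-a_{j+1}Qw_1'';\mathbf w')+\Gamma_j(a_{j+1}Qw_1';\mathbf w''). \tag{11}$$

*Lemma 3.3*

For $0\le j\le k$ we have $\Gamma_j(h;\mathbf w)\ge\varphi_j(w_1)+\varphi_j^*(h)$.

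*Proof*

For $j=0$ there is equality. Assume the claim for $j$, and apply it to both terms of (11). With (9), this gives

$$\Gamma_{j+1}(h;\mathbf w)\ge\varphi_{j+1}(w_1')+\varphi_j^*(h-a_{j+1}Qw_1'')+\varphi_j(w_1'').$$

Let $v\in K_x$. Since $Q$ is self-adjoint, the last two terms add up to at least

$$2\langle h,v\rangle-\varphi_j(v)-\big[2\langle a_{j+1}Qv,w_1''\rangle-\varphi_j(w_1'')\big]\ \ge\ 2\langle h,v\rangle-\varphi_{j+1}(v).$$

Maximizing over $v$ completes the induction. ∎

*Lemma 3.4*

Let $\mathbf w$ be a $(\sigma/2)$-solution of the subproblem (7). Put $\ell=-\langle g,w_1\rangle$, $v_j=w_{2^j+1}$ and $\Sigma=\sum_{j<k}\varphi_j(v_j)$. Then

$$\varphi_k(w_1)+\Sigma\le2\ell+\sigma. \tag{12}$$

*Proof*

Write $F_i(\mathbf w)=Dw_i-h_i$. For every $z\in K_x$,

$$\varphi_0(w_i)+\big[2\langle h_i,z\rangle-\varphi_0(z)\big]-2\langle h_i,w_i\rangle=2\langle F_i(\mathbf w),w_i-z\rangle-\varphi_0(w_i-z).$$

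Maximize over $z$ separately for each $i$, and sum. By (8), $\sum_i\langle h_i,w_i\rangle=\ell$. By (3), the right side is at most $\sigma$. Therefore

$$\Gamma_k(-g;\mathbf w)\le2\ell+\sigma.$$

Next let $u=\sum_ja_{j+1}v_j$ and $\mathbf w^{(j)}=(w_{2^j+1},\dots,w_{2^{j+1}})$. Applying (11) repeatedly to the first half gives

$$\Gamma_k(-g;\mathbf w)=\varphi_0(w_1)+\varphi_0^*(-g-Qu)+\sum_{j<k}\Gamma_j(a_{j+1}Qw_1;\mathbf w^{(j)}).$$

By Lemma 3.3 and $\varphi_0^*\ge0$, the right side is at least

$$\varphi_0(w_1)+\sum_{j<k}\big[\varphi_j(v_j)+\varphi_j^*(a_{j+1}Qw_1)\big]=\varphi_k(w_1)+\Sigma .$$

This proves (12). ∎

## 4. Iteration bound of the algorithm

*Lemma 4.1*

Let $\mathbf w$ be a $(\sigma/2)$-solution of the subproblem at $x$, and let $\ell$, $u$, $\gamma$, $\bar x$ be as in the algorithm.

(i) If $\ell\ge\sigma$, then $x+aw_1\in K$ and $f(x+aw_1)\le f(x)-a\sigma/4$.

(ii) If $\ell<\sigma$, then $\bar x\in K$ and $G(\bar x)\le15\sigma+a^NM\rho^2\le\epsilon$.

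*Proof*

Step 1. Let $\ell\ge\sigma$. The point $x+aw_1$ lies between $x$ and $x+w_1$, so it belongs to $K$. By (12), $\varphi_k(w_1)\le3\ell$. Using (10) with $j=k$,

$$f(x+aw_1)-f(x)=-a\ell+\frac{a^2}2\langle Qw_1,w_1\rangle\le-a\ell+\frac a4\varphi_k(w_1)\le-\frac{a\ell}4 .$$

This proves (i).

Step 2. From now on let $\ell<\sigma$, so that $\gamma>1/2$. The weights $a_{j+1}/\gamma$ add up to at most $2/3$. Hence $\bar x$ is a convex combination of $x$ and the points $x+v_j$, and $\bar x\in K$. The first component of (7) reads

$$F_1(\mathbf w)=\eta w_1+\gamma g+Qu=\eta w_1+\gamma\nabla f(\bar x). \tag{13}$$

Step 3. Let $v\in K_x$. Use (3) with the test point $(v,0,\dots,0)$, and then (8):

$$-\langle F_1(\mathbf w),v\rangle\le\frac\sigma2+\ell-\sum_i\varphi_0(w_i)\le\frac32\sigma-\eta\|w_1\|^2 .$$

We have $\langle w_1,v\rangle-\|w_1\|^2\le\|v\|^2/4\le\rho^2/4$. So (13) yields

$$-\langle\nabla f(\bar x),v\rangle\le\frac1\gamma\Big(\frac32\sigma+\frac{\eta\rho^2}4\Big)\le3\sigma+a^NM\rho^2. \tag{14}$$

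Step 4. By (12), $\Sigma\le3\sigma$. Lemma 3.2 then gives $\langle g,u\rangle\le\sigma$ and $\langle Qu,u\rangle\le\frac52\sigma$. Thus

$$\langle\nabla f(\bar x),\bar x-x\rangle=\frac{\langle g,u\rangle}\gamma+\frac{\langle Qu,u\rangle}{\gamma^2}\le12\sigma. \tag{15}$$

Adding (14) and (15) and maximizing over $v$ gives $G(\bar x)\le15\sigma+a^NM\rho^2$. By (4), this is at most $\epsilon$. ∎

*Theorem 4.2*

Let $f$, $K$, $M$, $\rho$ be as in Section 2, and let $N=2^k$. The algorithm returns $\bar x\in K$ with $G(\bar x)\le\epsilon$ after at most

$$1+\frac{64\Delta}\epsilon\max\Big\{4,\Big(\frac{16M\rho^2}\epsilon\Big)^{1/N}\Big\}$$

strongly monotone subproblems of size $N$. In particular, let $N$ be the least power of two with $4^N\ge16M\rho^2/\epsilon$. Then $N\le\max\{1,\log_2(16M\rho^2/\epsilon)\}$, and the number of subproblems is at most

$$1+\frac{256\Delta}{\epsilon}.$$

*Proof*

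By Lemma 4.1, every subproblem except the last lowers $f$ by at least $a\epsilon/64$, and the last one produces $\bar x$. For the stated choice of $N$ we have $a=1/4$. If this $N$ exceeds $1$, minimality gives $2^N=4^{N/2}<16M\rho^2/\epsilon$. ∎

For $N=1,2,4,8,\dots$ the exponent of $1/\epsilon$ is $2,\frac32,\frac54,\frac98,\dots$. The case $N=1$ is a projected gradient method in a variable metric.

Reducing the tolerance by large updates gives a logarithmic count whenever $G$ controls the error in the objective.

*Corollary 4.3*

Suppose that $f(x)-f^*\le\vartheta G(x)$ on $K$ for some $\vartheta\ge1$, which need not be known. Let $\epsilon_0\ge\max\{\Delta,\epsilon\}$ be given and put $J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. Then a point with $G\le\epsilon$ is found from at most $(1+512\vartheta)(J+1)$ subproblems of size at most $\max\{1,\log_2(32M\rho^2/\epsilon)\}$.

*Proof*

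Run the algorithm with the tolerances $\epsilon_j=2^{-j}\epsilon_0$, $0\le j\le J$, each time from the previous output. Run $j$ starts with an error of at most $2\vartheta\epsilon_j$. Apply Theorem 4.2 to each run. ∎

Convex functions satisfy this hypothesis with $\vartheta=1$.

## 5. Iteration bound for QSDO

Let $\mathcal F$ be the feasible set of $(\mathcal P)$, with $n\ge2$. We assume that

$$\text{(A)}\qquad I\in\mathcal F,\ \text{ and a matrix }\ \bar A=\sum_i\bar y_iA_i\ \text{ with }\ I\preceq\bar A\preceq2I\ \text{ is known}.$$

This says that $I$ is an approximate analytic center. If $\mathcal F$ is bounded and contains a positive definite matrix, then the inverse of its analytic center lies in the span of the $A_i$. A congruence that maps the center to $I$ then gives (A), and it changes neither objective values nor $X\bullet Z$. Approximate centers are also the starting points in [7, 12].

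Under (A), every $X\in\mathcal F$ satisfies $\|X\|\le\mathrm{Tr}\,X\le\bar A\bullet I\le2n$. We may therefore take $\rho=4n$.

The kernel function of [11] is

$$\psi(t)=\frac{t^2-1}2-\frac{t-q}{q^2-q+1}e^{q(\frac1t-1)}+\frac{1-q}{q^2-q+1},\qquad q\ge1.$$

It satisfies $\psi(1)=\psi'(1)=0$, $\psi''\ge1$, and $\psi(t)\le(t^2-1)/2$ for $t\ge1$. Let $\Psi(X,Z;\mu)=\sum_i\psi(t_i)$, where the $t_i^2$ are the eigenvalues of $XZ/\mu$.

We quote the following result [11, Section 4]. Suppose that a CQSDO problem of order $\nu$ has a given strictly feasible triple with $\Psi(X^0,Z^0;1)\le\tau=2\nu$. Run the large-update algorithm with $\theta=1/2$, $q=\Theta(\log\nu)$, the default step size, and an accuracy $\epsilon'\le1$. Then after $O(\sqrt\nu\log\nu\log(\nu/\epsilon'))$ Newton steps it stops at a strictly feasible triple with $\nu\mu<\epsilon'$ and $\Psi(X,Z;\mu)\le\tau$.

*Lemma 5.1*

Consider a CQSDO problem of order $\nu\ge2$ with objective $H$, whose constraints satisfy (A). Let $0<\xi\le\Lambda$ and $\|\nabla H(I)\|\le\Lambda$. Then $O(\sqrt\nu\log\nu\log(\nu\Lambda/\xi))$ Newton steps give a strictly feasible triple with duality gap at most $\xi$.

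*Proof*

Divide $H$ by $\Lambda$. Take $X^0=I$, $y^0=-2\bar y$ and $Z^0=\nabla H(I)/\Lambda+2\bar A$. The eigenvalues of $Z^0$ lie in $[1,5]$, so $\Psi(X^0,Z^0;1)\le2\nu$.

Apply the quoted result with $\epsilon'=\xi/(9\Lambda)$. At the end, $\psi(t)\ge(t-1)^2/2$ gives $\sum_i(t_i-1)^2\le4\nu$, and hence $\sum_it_i^2\le9\nu$. The scaled gap is $\mu\sum_it_i^2<9\epsilon'$. ∎

*Theorem 5.2*

Let $\mathcal Q$ be any self-adjoint operator, and assume (A). Let $M\ge\max\{\|C\|,\|\mathcal Q\|\}$, $0<\epsilon\le M$, $\Delta=f(I)-f^*$ and $L=\log(nM/\epsilon)$. Then an $\epsilon$-solution of $(\mathcal P)$ is obtained by solving $O(1+\Delta/\epsilon)$ CQSDO problems of order $O(nL)$. With the algorithm of [11], the total number of Newton steps is

$$O\Big(\sqrt n\,L^{5/2}\Big(1+\frac\Delta\epsilon\Big)\Big).$$

*Proof*

Divide $f$ and $\epsilon$ by $M$, so that $M=1$. Call a number *moderate* if it is bounded by an absolute power of $n/\epsilon$.

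Run the algorithm of Section 2 on $\mathcal F$, from $I$, with tolerance $\epsilon/2$ and the logarithmic choice of $N$ in Theorem 4.2. Then $N=O(L)$. The numbers $1/\sigma$, $1/\eta$, $\|g\|$ and $\|D\|$ are moderate. Each new point gives positive weight to the previous one, so all iterates and the output are positive definite.

Step 1 (a convex objective). Let $X$ be the current point, and let $\Pi$ be the orthogonal projection onto $\{V:A_l\bullet V=0,\ 1\le l\le m\}$. For $W_i\in\mathcal F$ and $Z_i\succeq0$ put $w_i=W_i-X$, $r_i=\Pi(F_i(\mathbf w)-Z_i)$ and

$$H=\sum_{i=1}^N\Big[W_i\bullet Z_i+\frac{\|r_i\|^2}{4\eta}\Big]\ \ge0.$$

Since $\Pi w_i=w_i$, we have $W_i\bullet Z_i=X\bullet Z_i+w_i\bullet F_i(\mathbf w)-w_i\bullet r_i$. By (8),

$$H=g\bullet w_1+\sum_{i=1}^N\Big[X\bullet Z_i+\frac{(g\bullet w_i)^2}{2\sigma}+\frac{\|2\eta w_i-r_i\|^2}{4\eta}\Big]. \tag{16}$$

The right side of (16) is a convex quadratic function of $(\mathbf W,\mathbf Z)$. We take it as the definition of $H$ on the whole space.

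Step 2 (the optimal value is zero). At the exact solution of (7), each $W_i$ minimizes the linear function $V\mapsto F_i(\mathbf w)\bullet V$ over $\mathcal F$. As $I\in\mathcal F$, duality provides $Z_i\succeq0$ with $r_i=0$ and $W_i\bullet Z_i=0$. Thus $H=0$ at this point. Moreover,

$$\mathrm{Tr}\,Z_i=Z_i\bullet(I-W_i)=F_i(\mathbf w)\bullet(I-W_i)\le R:=\rho\big((\|D\|+1)\rho+\|g\|\big),$$

and $R$ is moderate.

Step 3 (standard form). Write $Z_i=RU_i$, and impose $\mathrm{Tr}\,U_i+s_i=n+1$ with $s_i\ge0$. This keeps the point of Step 2 feasible. Minimizing $H$ is now a CQSDO problem in the block-diagonal matrix

$$\mathrm{diag}(W_1,U_1,s_1,\dots,W_N,U_N,s_N)$$

of order $\nu=N(2n+1)$. The identity is feasible, and $\mathrm{diag}(\bar A,I,1,\dots,\bar A,I,1)$ is a combination of the constraint matrices. So (A) holds for this problem. The norm of the gradient at the identity is moderate.

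Step 4 (accuracy). Suppose that $H\le\xi$. For any $V_1,\dots,V_N\in\mathcal F$,

$$\sum_iF_i(\mathbf w)\bullet(W_i-V_i)\le\sum_i\big[W_i\bullet Z_i+\rho\|r_i\|\big]\le\xi+2\rho\sqrt{N\eta\xi}.$$

The choice $\xi=\min\{\sigma/4,\ \sigma^2/(64N\eta\rho^2)\}$ makes $\mathbf w$ a $(\sigma/2)$-solution, and $1/\xi$ is moderate. By Lemma 5.1, one subproblem costs $O(\sqrt{nL}\,\log(nL)\,L)=O(\sqrt n\,L^{5/2})$ Newton steps. By Theorem 4.2 there are at most $1+512\Delta/\epsilon$ subproblems.

Step 5 (the dual variables). The output $\bar X\succ0$ satisfies $G(\bar X)\le\epsilon/2$. Apply Lemma 5.1 to the linear problem $\min\{\nabla f(\bar X)\bullet V:V\in\mathcal F\}$, with duality gap $\epsilon/2$. This gives $y$ and $Z=C+\mathcal Q(\bar X)-\sum_iy_iA_i\succ0$ with

$$\bar X\bullet Z=\nabla f(\bar X)\bullet\bar X-b^\top y\le G(\bar X)+\epsilon/2\le\epsilon.$$

Hence $(\bar X,y,Z)$ satisfies (1). ∎

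The subproblems have order $O(nL)$. With dense linear algebra, a Newton step therefore costs only a power of $L$ more than a Newton step for a CQSDO problem of order $n$.

## 6. A lower bound

Consider a deterministic method that knows $f$, $\epsilon$, a point $x^0\in K$ and a ball containing $K$. Its only further access to $K\subset\mathbf R^d$ is through queries. A query consists of a size $N\ge1$ and an arbitrary monotone affine map

$$F_i(\mathbf w)=h_i+\sum_{l=1}^NB_{il}w_l,\qquad 1\le i\le N.$$

The answer is the exact least-norm solution of $\mathrm{VI}(F,K^N)$.

Queries include linear optimization, projection in any Euclidean metric, minimization of any convex quadratic on $K^N$, and convex-concave quadratic saddle point problems. The algorithm of Section 2 belongs to this model.

For $p\ge2$, $\beta>0$ and orthonormal vectors $e_1,\dots,e_p$, let

$$K=\Big\{\beta\sum_{j=1}^ps_je_j\ :\ 0\le s_{j-1}-s_j\le1\ \ (1\le j\le p),\ \ s_p\ge0\Big\},\qquad s_0:=2. \tag{17}$$

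This polytope contains $x^0=\beta e_1$. For $t<p$, the set $K_t=K\cap\mathrm{span}\{e_1,\dots,e_t\}$ is determined by $e_1,\dots,e_t$. The next lemma shows that a query of size $N$ uncovers at most $2N$ new directions.

*Lemma 6.1*

Let $F$ be a query of size $N$, and let $t\ge1$ and $t+2N<p$. Suppose that every $e_j$ with $j>t$ is orthogonal to all $h_i$, and to all $B_{il}e_{j'}$ with $j'<j$. Then the least-norm solutions of $\mathrm{VI}(F,K^N)$ and $\mathrm{VI}(F,K_{t+2N}^N)$ coincide.

*Proof*

For $\lambda>0$, let $\mathbf w$ be the solution on $K^N$ for the map $F(\mathbf w)+\lambda\mathbf w$. The coordinates of a point of $K$ decrease from $s_0=2$ and stay nonnegative. So each $w_i$ has at most two indices $j$ with $s_{j-1}-s_j=1$. Hence there is an index $j\in\{t+1,\dots,t+2N+1\}$ at which $s_{j-1}-s_j<1$ for every $w_i$.

Let $z_i$ be the projection of $w_i$ onto $\mathrm{span}\{e_j,\dots,e_p\}$. For small $\omega>0$, the points $w_i-\omega z_i$ still satisfy (17). Using them as test points gives

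$$0\ \ge\ \sum_i\langle F_i(\mathbf w)+\lambda w_i,z_i\rangle=\sum_{i,l}\langle B_{il}z_l,z_i\rangle+\lambda\sum_i\|z_i\|^2\ \ge\ \lambda\sum_i\|z_i\|^2 .$$

The equality uses the orthogonality assumption, and the last inequality uses monotonicity. Thus $\mathbf z=0$ and $\mathbf w\in K_{t+2N}^N$. It follows that $\mathbf w$ is also the unique solution of the regularized problem on $K_{t+2N}^N$. Let $\lambda\downarrow0$. ∎

*Theorem 6.2*

Let $0<\epsilon\le\Delta$, $d\ge(\Delta/\epsilon)^3$ and $f(x)=-\frac12\|x\|^2$ on $\mathbf R^d$. Suppose that a deterministic method in the above model returns $x\in K$ with $G(x)\le\epsilon$ for every polytope $K$ in the ball $\|x\|^2\le2\Delta$ and every $x^0\in K$. Then on one such instance the sizes of its queries add up to at least

$$\frac{3\Delta}{16\epsilon}-1 .$$

*Proof*

Let $p=\lceil3\Delta/(8\epsilon)\rceil-1$. It suffices to show that the total size reaches $(p-1)/2$, and we may assume that $p\ge2$. Put $\beta^2=\Delta/(2p)$, so that the set (17) lies in the given ball.

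Step 1 (points with $s_p=0$ have a large gap). Let $x\in K$ have $s_p=0$, and let $j$ be the first index with $s_j<3/2$. Then $s_j\ge s_{j-1}-1\ge1/2$. The point with all coordinates equal to $2$ belongs to $K$, so

$$G(x)\ge\beta^2\sum_{l=1}^ps_l(2-s_l)\ge\frac34\beta^2=\frac{3\Delta}{8p}>\epsilon .$$

Step 2 (answering the queries). Fix a unit vector $e_1$, set $t=1$, and give $x^0=\beta e_1$ to the method. Accept a query of size $N$ if $t+2N<p$.

For an accepted query, choose unit vectors $e_{t+1},\dots,e_{t+2N}$ in turn. Each $e_j$ is taken orthogonal to its predecessors. It is also taken orthogonal to the vectors $h_i$ and $B_{il}e_{j'}$, $j'<j$, of all queries accepted so far, including the present one. Answer with the least-norm solution on $K_{t+2N}^N$, and replace $t$ by $t+2N$.

When a query is not accepted, or when the method stops, choose the remaining vectors up to $e_p$ by the same rule. If the method has stopped, take them orthogonal to its output as well.

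The accepted queries have total size less than $p/2$. So each $e_j$ is subject to fewer than $p+p/2+p^3/4<p^3\le d$ linear conditions, and all these choices are possible.

Step 3 (conclusion). By Lemma 6.1, every answer is correct for the final polytope. If the method had stopped, its output would be orthogonal to $e_p$, which Step 1 rules out. Hence some query was not accepted. At that moment $t+2N\ge p$, and $t+2N$ equals one plus twice the total size of the queries, including this one. ∎

On these instances $f(x^0)-f^*\le\Delta$. Now consider all instances with $\|Q\|\le1$, with $K$ in the ball $\|x\|^2\le2\Delta$, and with initial error at most $\Delta$. Theorem 4.2 applies with $M\rho^2=8\Delta$. In high dimension, the worst-case total size needed by deterministic methods on this class therefore lies between

$$\frac{3\Delta}{16\epsilon}-1\qquad\text{and}\qquad\Big(1+\frac{256\Delta}\epsilon\Big)\log_2\frac{128\Delta}\epsilon .$$

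## 7. Conclusion

Self-adjointness alone is enough to reduce the search for an approximate stationary point of a quadratic function on a compact convex set to $O(1+\Delta/\epsilon)$ monotone subproblems of logarithmic size. For deterministic methods in the model of Section 6, this is optimal up to one logarithmic factor. For QSDO under (A), the reduction keeps the $\sqrt n$ dependence of the algorithm of [11], up to logarithms.

Self-adjointness cannot be dropped as well. Affine variational inequalities over products of simplices include bimatrix games, which have no fully polynomial approximation scheme unless PPAD is contained in P [6].

Our points satisfy first-order conditions only, whereas the methods of [7, 12] also give second-order conditions. Theorem 6.2 does not cover randomized methods, and it is not a lower bound on Newton steps for explicitly given constraints. We have not tested the method numerically. It remains open whether the logarithmic gap in Section 6 can be closed, and what the best exponent of $1/\epsilon$ is for subproblems of a fixed size.
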